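# INCOMPATIBILITY CLUSTERING IN POLYNOMIAL TIME FOR EVERY LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One defense against backdoor attacks splits the training set into parts that do not generalize to one another. Its known guarantee requires a search over all subsets of the data. We give a polynomial-time algorithm that applies to every black-box learner. We measure the effect of adding one example to a bootstrap sample, and assume only an upper bound on the total help that clean and poisoned sets give each other. The algorithm finds nearly homogeneous components, and it cuts only where few examples are helped across the cut. If the clean data forms a well-connected majority, the largest component is nearly the clean set, even at constant and unknown poisoning rates. For fixed accuracy and connectivity, the amount of cross help tolerated is optimal up to polylogarithmic factors. The underlying result is a Cheeger-type theorem for arbitrary signed matrices. We also show that the original notion of incompatibility, with no margin or further assumptions, can require exponentially many training runs.

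## 1 OVERVIEW

In a backdoor attack, an adversary inserts training examples that teach a model to misbehave when a trigger is present (Gu et al., 2017). The poisoned data can be fit as well as the clean data, and the defender may have no trusted examples.

*Defending against Backdoor Attacks Using Ensembles of Weak Learners* (Anonymous; revised as Jin et al., 2023), which we call the source paper, uses the learner itself to separate the two. It calls two sets incompatible when training on one does not help on the other. It then proves that the subset which best generalizes to itself is entirely clean or entirely poisoned. Finding that subset is left to a heuristic whose output has no homogeneity guarantee. Whether incompatibility can be exploited efficiently remained open.

We show that the answer depends on where incompatibility is measured. The source paper adds foreign examples to a *pure* training set. A defender may need exponentially many runs to encounter such a set (Theorem 6.1). We instead add an example to a random sample of the *mixed* training set. Under this definition, separation and identification both take polynomial time for every learner (Theorems 4.4 and 4.6).

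**Techniques** The effects of single examples form a signed matrix. Noise in its entries can far exceed the signal, and negative entries can dominate its spectrum. Our main tool, **teacher matching**, extracts nonnegative edges from this matrix that rarely cross *any* incompatible split. It runs local search on a nonnegative $2\to q$ norm with $q$ slightly above 2, and we show that second-order local optimality already forces near homogeneity. The extracted edges then serve as constraints in a metric relaxation, which produces the components.

## 2 RELATED WORK

The closest work besides the source paper is Khaddaj et al. (2023). They characterize a backdoor as the maximizer of a submatrix sum in an influence matrix, and search for it heuristically. Certified ensembles (Levine and Feizi, 2021; Jia et al., 2021) need no incompatibility assumption. However, with $n$ examples and base models trained on $m$ of them, they certify only on the order of $n/m$ poisoned examples. Spectral filters (Tran et al., 2018; Diakonikolas et al., 2019) rely on covariance bounds for representations or gradients. Our matrix consists of distributional Shapley values (Ghorbani et al., 2020).

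Correlation clustering (Bansal et al., 2004) and signed Cheeger inequalities (Atay and Liu, 2020) charge every entry of the wrong sign, so noise does not cancel. Semirandom partitioning (Feige and Kilian, 2001; Makarychev et al., 2012) starts from a random model of the crossing edges. Our hypothesis is deterministic: it is a one-sided form of jumbledness (Thomason, 1987), close in spirit to the large-subset conditions of Balcan et al. (2008). The associated nonnegative singular value problem is NP-hard (Gillis and Glineur, 2014), and we never solve it.

Several ideas in the proofs are borrowed. Shifting weight between two parts of an optimizer goes back to Motzkin and Straus (1965). Our second-order calculation applies the link between hypercontractivity and maximal correlation (Ahlswede and Gács, 1976) to a signed coupling. We alternate cuts and matchings as in Khandekar et al. (2006), and round metrics through line embeddings as in Feige et al. (2008). To our knowledge, Proposition 5.2 and its consequences are new.

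## 3 BACKGROUND AND SETTING

We index the training set by $[n]$, where $n\ge2$. The *mass* $|S|$ of a set is its cardinality divided by $n$. Norms, inner products and matrix actions use the uniform probability measure:
$$\|x\|_p^p=\tfrac1n\sum_i|x_i|^p,\qquad \langle x,y\rangle=\tfrac1n\sum_ix_iy_i,\qquad (Ky)_i=\tfrac1n\sum_jK_{ij}y_j .$$
Running times assume real arithmetic, with powers, eigenvectors and convex quadratic programs as polynomial-time primitives.

### 3.1 Data and threat model

An unknown set $B\subseteq[n]$ is poisoned, and its complement $C$ is clean. Triggers and labels are arbitrary. A *training run* passes a list $W$ of examples to a possibly randomized learner, and reveals the resulting loss $\ell_i(W)\in[0,1]$ on every example $i$. The defender sees nothing else.

### 3.2 Learning objective

The *impurity* of a partition $\mathcal P$ with respect to $B$ is
$$\sum_{P\in\mathcal P}\min(|P\cap B|,|P\setminus B|).$$
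Singletons have impurity zero. We therefore seek low impurity using only cuts that the learner's behavior justifies. We then seek one component that is close to $C$.

## 4 SEPARATION OF CLEAN AND POISONED DATA

### 4.1 Help and incompatibility

Fix a training size $m$, and let $W_k$ consist of $k$ independent uniform draws from $[n]$.

**Definition 4.1 (Help).** *The help matrix is*
$$K_{ij}=\sum_{k=0}^{m-1}\mathbb E\big[\ell_i(W_k)-\ell_i(W_k,j)\big],$$
*where $(W_k,j)$ is $W_k$ with $j$ appended. The help that $T$ gives to $i$ is $h_i(T)=(K1_T)_i$.*

Imagine drawing $m$ examples one at a time and retraining after each. Then $h_i(T)$ is the expected total drop in the loss on $i$ over the steps that draw from $T$. It can be negative.

**Definition 4.2 (Incompatibility).** *A set $B$ is $\delta$-incompatible if*
$$\langle 1_S,K1_T\rangle\le\delta\sqrt{|S||T|}$$
*whenever one of $S,T$ is contained in $B$ and the other is disjoint from $B$.*

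No margin is required. The definition places no limit on harm between the two sides, or on interactions within either side.

**Definition 4.3 (Boundary).** *Fix $\gamma>0$. The boundary of $U$ consists of the examples helped from across the cut:*
$$\partial U=\{i\in U:h_i(U^c)\ge\gamma\}\cup\{i\notin U:h_i(U)\ge\gamma\}.$$

Applying Definition 4.2 to the two parts of $\partial B$ shows that a $\delta$-incompatible set has $|\partial B|\le\delta^2/\gamma^2$. Our main theorem finds cuts that account for all such sets at once. As in Cheeger's inequality, it loses a square root.

**Theorem 4.4 (Efficient separation).** *Let $0<4\delta\le\gamma\le1$, let $0<\varepsilon<1/2$, and put $L=\ln(enm/\gamma)$. There is an algorithm that makes $O(nm^2\delta^{-2}\log n)$ training runs, each on at most $m$ examples, and takes expected time $\mathrm{poly}(n,m,1/\delta,1/\varepsilon)$. For every learner and dataset, with probability at least $1-1/n$, it returns sets $U_1,\dots,U_r$ with $r=O(L^2/\varepsilon)$ such that:*

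1. *The partition generated by $U_1,\dots,U_r$ has impurity at most $\varepsilon$ with respect to every $\delta$-incompatible set.*
2. *The total boundary is $\displaystyle\sum_{l}|\partial U_l|=O\!\left(\frac{L^{9/2}\delta}{\gamma\varepsilon}\right)$.*

Proofs appear in Appendix A.

**Remark 1** Suppose the clean–poisoned blocks of $K$ are nonpositive apart from an error matrix of spectral norm at most $\delta n$. Then $B$ is $\delta$-incompatible. Independent Gaussian errors of standard deviation $\sigma$ give $\delta=O(\sigma/\sqrt n)$ with high probability. For fixed $\gamma$ and $\varepsilon$, the theorem thus tolerates $\sigma=\sqrt n/\mathrm{polylog}(nm)$, although every row of $K$ has mean at most 1.

**Remark 2** Dirty labels can produce this structure. Let $u_i\in\{\pm1\}$ be the given labels, which differ from the true labels $u_i^*$ exactly on $B$. Let $\mathsf k$ be a symmetric kernel bounded by 1. For the predictor $F_W(i)=m^{-1}\sum_{j\in W}u_j\mathsf k_{ij}$ with loss $(1-u_iF_W(i))/2$, we have $K_{ij}=u_iu_j\mathsf k_{ij}/2$. Suppose that on clean–poisoned pairs, $u_i^*u_j^*\mathsf k_{ij}$ is nonnegative up to spectral error $2\delta n$. Then $B$ is $\delta$-incompatible, however similar the trigger makes the poisoned examples to one another.

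### 4.2 Identification using the largest component

The source paper's voting step assumes that every clean set helps every other. We use a connectivity condition, and need it only for a core $C_0\subseteq C$. The core may omit examples that the learner never learns.

**Property 4.5 (Compatibility of the clean core).** *For some $0<\phi\le1$, every $U\subseteq[n]$ satisfies*
$$|\partial U|\ge\phi\min(|C_0\cap U|,|C_0\setminus U|)-\delta/\gamma .$$

**Theorem 4.6 (Identification of clean data).** *There is an absolute constant $c>0$ for which the following holds. Suppose that $B$ is $\delta$-incompatible, Property 4.5 holds, $|C_0|>1/2+\varepsilon$, and*
$$\delta\le c\,\gamma\phi\varepsilon^2/L^{9/2}.$$
*Then, with probability at least $1-1/n$, the largest component $P$ from Theorem 4.4 satisfies*
$$|P\cap B|\le\varepsilon\qquad\text{and}\qquad|C_0\setminus P|\le\varepsilon .$$

The algorithm uses no trusted data and no estimate of $|B|$.

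**Remark 3** Property 4.5 holds with $C_0=C$ under two conditions. First, in every $V\subseteq C$ with $|V|\le|C|/2$, a $\phi$ fraction of the members receive help at least $2\gamma$ from $C\setminus V$. Second, for every $T\subseteq B$, the clean examples with $h_i(T)<-\gamma$ have mass at most $\delta/\gamma$. The first condition says that no clean minority is isolated. The second is a form of stealth.

## 5 TEACHER MATCHING

In this section $K$ is **any** real $n\times n$ matrix with entries in $[-R,R]$. Let $0<\delta\le\gamma\le R$, and put
$$L=\ln(enR/\gamma),\qquad q=2+1/L,\qquad \Delta=256L^5\delta^2/\gamma^2 .$$

Suppose every example in a set $S$ of *students* receives help at least $\gamma$ from a set $T$ of *teachers*. We want to assign each student a teacher from its own side of an unknown incompatible split.

For $y\ge0$ supported on $T$ with $\|y\|_2=1$, define
$$f=\max(Ky,0)\,1_S,\qquad \lambda=\|f\|_q,\qquad \mu_i=\frac{f_i^q}{n\lambda^q},\qquad \nu_j=\frac{y_j^2}{n}. \tag{1}$$
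When $\lambda>0$, $\mu$ and $\nu$ are probability distributions on students and teachers. Let $d_B(i,j)$ be 1 if exactly one of $i,j$ lies in $B$, and 0 otherwise.

**Lemma 5.1 (Local optima are nearly homogeneous).** *For nonempty $S$, local search finds in time $\mathrm{poly}(n,R/\delta)$ a vector $y$ with $\lambda^q\ge\gamma^q|S|$ such that every $\delta$-incompatible $B$ satisfies*
$$\mathbb E_{(i,j)\sim\mu\times\nu}\,d_B(i,j)\le\frac{32L^4\delta^2R^{q-2}}{\lambda^q}+\frac{32L\delta^2}{\gamma^2}.$$

Intuitively, since $q>2$, weight spread over two sides that do not help each other can profitably be shifted toward one of them. Algorithm 1 repeats the search until all students are covered.

**Algorithm 1** Teacher Matching

1. Set $w_i=0$ for all $i\in S$.
2. For $k=1,2,\dots$, while the active set $\{i\in S:w_i<1\}$ is nonempty:
   - Apply Lemma 5.1 to the active set and $T$, obtaining $f^k$ and $\nu^k$.
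   - Set $c_i^k=(f_i^k/R)^q$ and add $c^k$ to $w$.
3. Return $M_{ij}=w_i^{-1}\sum_kc_i^k\nu_j^k$ for $i\in S$.

Each row of $M$ is a probability distribution on $T$. For a pseudometric $d$, write
$$\mathrm{cost}_M(d)=\tfrac1n\sum_{i\in S}\sum_jM_{ij}\,d(i,j).$$

**Proposition 5.2.** *Algorithm 1 runs in time $\mathrm{poly}(n,R/\delta)$, and $\mathrm{cost}_M(d_B)\le\Delta$ for every $\delta$-incompatible $B$.*

Each matching therefore gives a linear constraint that all incompatible splits satisfy. To turn constraints into cuts, we use the following standard form of Bourgain's embedding.

**Fact 5.3 (Bourgain, 1985; Linial et al., 1995).** *There is $H=O(\log n)$ with the following property. Given a pseudometric $d$ on $[n]$ with values in $[0,1]$, one can sample in polynomial time a vector $v\in[0,1]^n$ such that, for all $i,j$, always $|v_i-v_j|\le d(i,j)$, and $\mathbb E|v_i-v_j|\ge2d(i,j)/H$.*

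Given a partition $\mathcal P$, let $\pi$ draw $i$ uniformly from $[n]$ and then $j$ uniformly from the component of $i$. Put $\mathrm{split}(U)=\mathbb E_\pi d_U$.

**Algorithm 2** Separation

Start with $\mathcal P=\{[n]\}$ and no stored matchings. Repeat:

1. Consider the pseudometrics $d$ with values in $[0,1]$ that satisfy $\mathbb E_\pi d\ge\varepsilon$ and $\mathrm{cost}_M(d)\le\Delta$ for every stored $M$. If there are none, stop. Otherwise take the one minimizing $\sum_{i,j}d(i,j)^2$.
2. Sample $v$ from Fact 5.3 until $\mathbb E_\pi|v_i-v_j|\ge\varepsilon/H$.
3. For each level set $U=\{i:v_i>t\}$, run Algorithm 1 on $(\partial U\cap U,\,U^c)$ and on $(\partial U\setminus U,\,U)$.
4. If some resulting matching has $\mathrm{cost}_M(d)>2\Delta$, store it and return to step 1.
5. Otherwise, output the level set $U$ maximizing $\mathrm{split}(U)-\varepsilon|\partial U|/(12H\sqrt\Delta)$, and refine $\mathcal P$ by $U$.

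**Theorem 5.4 (Separation for signed matrices).** *Algorithm 2 stops in expected time $\mathrm{poly}(n,R/\delta,1/\varepsilon)$. Its final partition has impurity at most $\varepsilon$ with respect to every $\delta$-incompatible set. Its output sets $U_1,\dots,U_r$ satisfy*
$$r\le\frac{H\log_2n}{\varepsilon},\qquad\sum_l|\partial U_l|\le\frac{6H\sqrt\Delta\,\log_2n}{\varepsilon}.$$

## 6 LOWER BOUNDS

### 6.1 Results

We first show that incompatibility on pure training sets does not suffice for efficient separation.

**Theorem 6.1 (Incompatibility on pure sets is intractable).** *Let $m\le n$ be a multiple of 20. There is a family of learners, one for each $B\subseteq[n]$, such that:*

1. *Adding examples from the other side to a one-sided training set never lowers any loss on the original side.*
2. *Training on $m/20$ distinct examples from one side gives zero loss on that side. Training on $m/2$ distinct examples, at least $m/20$ from each side, gives zero loss everywhere.*
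3. *If $B$ contains each index independently with probability $1/4$, then a defender making $J$ training runs outputs $P$ with $|P\triangle C|\le1/5$ with probability at most $2Je^{-m/70}+e^{-n/200}$.*

Item 1 is the source paper's complete incompatibility, with margin zero, at every subsampling rate. The theorem does not address that paper's additional assumptions of a positive margin and convex learning curves. The revised separation theorem of Jin et al. (2023) assumes neither.

The tolerance in Theorem 4.6 also cannot exceed $O(\gamma\sqrt\varepsilon)$. For $\gamma\le1/2$, take a learner whose loss after $k$ examples is $1-2\gamma\min(k,m)/m$ everywhere. Then $K\equiv2\gamma$, Property 4.5 holds with $\phi=1$, and every set of mass $4\varepsilon$ is $4\gamma\sqrt\varepsilon$-incompatible. Training runs reveal nothing about a random such set, so any output of mass above $1/2$ retains more than half of it in expectation.

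### 6.2 Discussion

Our guarantees are conditional on Definition 4.2, which we have not tested on deep networks. The polynomial running times are large. The surviving poison may still matter for attacks that need very few examples. Taking $\varepsilon<1/n$ removes all of it, but requires $\delta$ to be polynomially small in $n$. Finally, an attacker who cancels the help among clean examples can violate Property 4.5. The components then remain nearly homogeneous, but the clean data may be divided among several of them.

## 7 CONCLUSION

When incompatibility is measured on mixed training sets, it yields a polynomial-time defense for every black-box learner at constant poisoning rates. The search for a globally optimal subset can be avoided, because second-order local optima nearly respect every incompatible split. The argument uses only a bounded signed matrix, so it applies equally to other measures of data influence.

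## REFERENCES

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Conference submission.

F. Atay and S. Liu. Cheeger constants, structural balance, and spectral clustering analysis for signed graphs. *Discrete Mathematics*, 2020.

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 1985.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, and A. Stewart. Sever: A robust meta-algorithm for stochastic optimization. *ICML*, 2019.

U. Feige, M. Hajiaghayi, and J. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 2008.

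U. Feige and J. Kilian. Heuristics for semirandom graph problems. *JCSS*, 2001.

A. Ghorbani, M. Kim, and J. Zou. A distributional framework for data valuation. *ICML*, 2020.

N. Gillis and F. Glineur. A continuous characterization of the maximum-edge biclique problem. *Journal of Global Optimization*, 2014.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

J. Jia, X. Cao, and N. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.

C. Jin, M. Sun, and M. Rinard. Incompatibility clustering as a defense against backdoor poisoning attacks. *ICLR*, 2023.

A. Khaddaj et al. Rethinking backdoor attacks. *ICML*, 2023.

R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *STOC*, 2006.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

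N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. *STOC*, 2012.

T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

A. Thomason. Pseudo-random graphs. *Annals of Discrete Mathematics*, 1987.

B. Tran, J. Li, and A. Madry. Spectral signatures in backdoor attacks. *NeurIPS*, 2018.

## A DEFERRED PROOFS

**Lemma A.1.** *If $B$ is $\delta$-incompatible and $x,y\ge0$ are supported on opposite sides of $B$, then $\langle x,Ky\rangle\le L\delta\|x\|_2\|y\|_2$.*

*Proof.* Sort the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$, and put $x_{(n+1)}=0$. Then $x=\sum_k(x_{(k)}-x_{(k+1)})1_{S_k}$, where $S_k$ indexes the $k$ largest coordinates. Every $S_k$ with a nonzero coefficient lies in the support of $x$. By Cauchy–Schwarz,
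$$\sum_k(x_{(k)}-x_{(k+1)})\sqrt{|S_k|}=\frac1{\sqrt n}\sum_kx_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\|x\|_2\sqrt{1+\ln n}.$$
Decompose $y$ likewise, apply Definition 4.2 to each pair of sets, and use $1+\ln n\le L$. □

***Proof of Lemma 5.1.*** Put
$$p=\frac q{q-1}\in[3/2,2),\qquad \rho=\sqrt{p-1}=(1+1/L)^{-1/2},\qquad \eta=\delta^2/\gamma^2\le1 .$$
Since $L\ge1$, we have $\rho\ge2^{-1/2}$ and $1-\rho\ge1/(4L)$.

Start from $y=1_T/\sqrt{|T|}$, for which $\lambda^q\ge\gamma^q|S|$. The search only increases $\lambda$. Throughout, $0\le f\le R$, and hence $\lambda\le R$.

Given the current $y$, define
$$x=(f/\lambda)^{q-1},\qquad \Gamma_{ij}=\frac{x_iK_{ij}y_j}{\lambda n^2}.$$
Then $\|x\|_p=1$, $\langle x,Ky\rangle=\lambda$, and $\mu_i=x_i^p/n$. The row sums of the signed array $\Gamma$ equal $\mu$. Let $\kappa$ denote its column sums.

*Step 1: perturbations.* For $a,b\in\mathbb R^n$, write $\bar a=a-\mathbb E_\mu a$ and $\bar b=b-\mathbb E_\nu b$. Define
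$$G(b)=\sum_j(\kappa_j-\nu_j)b_j,\qquad V=\frac{\rho^2\,\mathrm{Var}_\mu a+\mathrm{Var}_\nu b}2,\qquad Q(a,b)=\sum_{i,j}\Gamma_{ij}\bar a_i\bar b_j-V .$$
Suppose $a,b\in[-1,1]^n$ and $|t|\le1/4$. The coordinatewise products $x'=x(1+t\bar a)$ and $y'=y(1+t\bar b)$ are nonnegative, and
$$\langle x',Ky'\rangle=\lambda\big(1+tG+t^2(Q+V)\big).$$

The third derivative of $(1+u)^p$ is at most 3 in absolute value for $|u|\le1/2$. Taylor's theorem and concavity of roots therefore give
$$\|x'\|_p\le1+\tfrac12\rho^2t^2\,\mathrm{Var}_\mu a+4|t|^3,\qquad \|y'\|_2\le1+\tfrac12t^2\,\mathrm{Var}_\nu b .$$
Thus $\|x'\|_p\|y'\|_2\le1+t^2V+5|t|^3\le2$.

By Hölder's inequality, the value $\lambda'$ of $y'/\|y'\|_2$ is at least $\langle x',Ky'\rangle/(\|x'\|_p\|y'\|_2)$. Consequently
$$\lambda'\ge\lambda(1+g/2)\qquad\text{whenever }\ g:=tG+t^2Q-5|t|^3>0. \tag{2}$$

*Step 2: the search.* Replace $y$ by $y'/\|y'\|_2$ as long as one of the following moves applies.

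- If $\sum_j|\kappa_j-\nu_j|>\eta$, take $a=0$, $b=\mathrm{sign}(\kappa-\nu)$ and $t=\eta/4$. Then $G>\eta$ and $Q\ge-1/2$, so $g\ge\eta^2/8$.
- If the quadratic form $Q$ on $\mathbb R^{2n}$ has an eigenvalue above $\eta'=\eta/(2n)$, let $(a,b)$ be a corresponding eigenvector whose squared coordinates sum to 1. Take $|t|=\eta'/10$, with the sign that makes $tG\ge0$. Then $g\ge\eta'^3/200$.

Since $\gamma/n\le\lambda\le R$, inequality (2) allows only $O(Ln^3/\eta^3)$ moves. At termination,
$$\sum_j|\kappa_j-\nu_j|\le\eta,\qquad Q(a,b)\le\eta\quad\text{for all }a,b\in[-1,1]^n. \tag{3}$$

*Step 3: homogeneity.* Fix a $\delta$-incompatible $B$ with complement $C$. Put $s=\mu(B)$, $s'=\nu(B)$ and $\sigma=\kappa(B)$, so that $|\sigma-s'|\le\eta$. The quantity to be bounded is
$$D=s(1-s')+s'(1-s)=s(1-s)+s'(1-s')+(s-s')^2 .$$
Let
$$X=\Gamma(B\times C)+\Gamma(C\times B)=s+\sigma-2\Gamma(B\times B).$$
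Take $a=1_B$ and $b=\rho1_B$. Then $V\le\rho^2D/2$. Since the row sums of $\Gamma$ are $\mu$,
$$\sum_{i,j}\Gamma_{ij}\bar a_i\bar b_j=\rho\big(\Gamma(B\times B)-s\sigma\big)=\frac\rho2(s+\sigma-2s\sigma-X)\ge\frac\rho2(D-\eta-X).$$
By (3),
$$(1-\rho)D\le X+\eta+2\eta/\rho\le X+4\eta. \tag{4}$$

Next, $x_i^2=x_i^p(f_i/\lambda)^{q-2}\le x_i^p(R/\lambda)^{q-2}$. Put $\omega=L\delta\,(R^{q-2}/\lambda^q)^{1/2}$. Lemma A.1 gives
$$X\le\omega\Big(\sqrt{s(1-s')}+\sqrt{s'(1-s)}\Big)\le\omega\sqrt{2D}\le\frac{(1-\rho)D}2+\frac{\omega^2}{1-\rho}.$$
Substituting into (4),
$$D\le\frac{2\omega^2}{(1-\rho)^2}+\frac{8\eta}{1-\rho}\le32L^2\omega^2+32L\eta,$$
which is the claimed bound. □

***Proof of Proposition 5.2.*** Let $S_k$ be the active set at the start of round $k$, and put
$$\Psi_k=\tfrac1n\sum_{i\in S_k}(2-w_i),\qquad \theta_k=\|c^k\|_1=(\lambda_k/R)^q .$$
We have $|S_k|\le\Psi_k\le2|S_k|$ and $0\le c^k\le1$.

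A student that stays active lowers $n\Psi$ by $c_i^k$. A student that leaves lowers it by more than $1\ge c_i^k$. Hence, using $(R/\gamma)^{q-2}\le e$,
$$\Psi_k-\Psi_{k+1}\ge\theta_k\ge(\gamma/R)^q|S_k|\ge\frac{\gamma^2}{2eR^2}\Psi_k .$$
The potential starts at most 2, and is at least $1/n$ while a student is active. So the number of rounds is
$$N\le1+2e(R/\gamma)^2\ln(2n)\le7L(R/\gamma)^2 .$$

At termination $1\le w_i\le2$ on $S$, so $\sum_k\theta_k\le2$. Also $c_i^k/n=\theta_k\mu_i^k$. By Lemma 5.1,
$$\mathrm{cost}_M(d_B)\le\sum_k\theta_k\,\mathbb E_{\mu^k\times\nu^k}d_B\le\frac{32NL^4\delta^2}{R^2}+\frac{64L\delta^2}{\gamma^2}\le(224L^5+64L)\frac{\delta^2}{\gamma^2}.$$
This is at most $\Delta$, because $L\ge1+\ln2$. □

***Proof of Theorem 5.4.*** *Impurity.* Let $B$ be $\delta$-incompatible. By Proposition 5.2, $d_B$ satisfies every stored constraint. When the algorithm stops, we must therefore have $\mathbb E_\pi d_B<\varepsilon$. It follows that
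$$\sum_P\min(|P\cap B|,|P\setminus B|)\le\sum_P\frac{2|P\cap B||P\setminus B|}{|P|}=\mathbb E_\pi d_B<\varepsilon .$$

*Quality of each cut.* Suppose step 5 is reached, and write $U_t=\{i:v_i>t\}$. A student $i\in\partial U_t$ is matched only to teachers $j$ on the other side of $t$. For these,
$$d(i,j)\ge|v_i-v_j|\ge|v_i-t|.$$
The two matchings for $U_t$ have total cost at most $4\Delta$. By Markov's inequality, the students with $|v_i-t|\ge\sqrt\Delta$ have mass at most $4\sqrt\Delta$. Each $v_i$ is within $\sqrt\Delta$ of $t$ only on an interval of length $2\sqrt\Delta$. Thus
$$\int_0^1|\partial U_t|\,dt\le6\sqrt\Delta,\qquad\int_0^1\mathrm{split}(U_t)\,dt=\mathbb E_\pi|v_i-v_j|\ge\frac\varepsilon H .$$
By averaging, the chosen set satisfies
$$\mathrm{split}(U)\ge\frac\varepsilon{2H}+\frac{\varepsilon|\partial U|}{12H\sqrt\Delta}. \tag{5}$$

The binary entropy of $s$, in bits, is at least $4s(1-s)$. Refining by $U$ therefore raises the entropy of $\mathcal P$ by at least $2\,\mathrm{split}(U)$. This entropy never exceeds $\log_2n$. Summing (5) over the refinements gives both stated bounds.

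*Running time.* In step 2, $\mathbb E_\pi|v_i-v_j|$ lies in $[0,1]$ and has mean at least $2\varepsilon/H$. Each trial thus succeeds with probability at least $\varepsilon/H$. Step 3 involves fewer than $n$ nontrivial level sets, and trivial ones have empty boundary.

Between refinements, the convex feasible region only shrinks. Suppose a matching is stored and the minimizer changes from $d$ to $d'$. The coefficients of $\mathrm{cost}_M$ are nonnegative and sum to at most 1, so $\|d'-d\|_F\ge\Delta$ in Frobenius norm. Since $d$ is the point of least norm in a convex set containing $d'$,
$$\|d'\|_F^2\ge\|d\|_F^2+\|d'-d\|_F^2\ge\|d\|_F^2+\Delta^2 .$$
As $\|d\|_F^2\le n^2$, at most $1+n^2/\Delta^2$ matchings are stored between refinements. □

***Proof of Theorem 4.4.*** Fix $j$, and draw $k$ uniformly from $\{0,\dots,m-1\}$. Two training runs give
$$m\big(\ell_i(W_k)-\ell_i(W_k,j)\big)\in[-m,m],$$
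which is an unbiased estimate of $K_{ij}$ for all $i$ at once. Average $O(m^2\delta^{-2}\log n)$ repetitions for each $j$. By Hoeffding's inequality, the resulting $\widehat K$ is within $\delta$ of $K$ in every entry with probability at least $1-1/n$.

On this event, every $\delta$-incompatible set for $K$ is $2\delta$-incompatible for $\widehat K$. Moreover, the boundary of any set for $(K,\gamma)$ is contained in its boundary for $(\widehat K,\gamma/2)$. Apply Theorem 5.4 to $\widehat K$ with parameters $R=m$, $\gamma/2$ and $2\delta$. Then $\sqrt\Delta=O(L^{5/2}\delta/\gamma)$ and $H\log_2n=O(L^2)$, which gives the result. □

***Proof of Theorem 4.6.*** For each $U_l$, choose the side holding the larger share of $C_0$, and let $P$ be the intersection of these sides. By Property 4.5 and Theorem 4.4,
$$|C_0\setminus P|\le\frac1\phi\sum_{l=1}^r\Big(|\partial U_l|+\frac\delta\gamma\Big)=O\!\left(\frac{L^{9/2}\delta}{\gamma\phi\varepsilon}\right).$$
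This is at most $\varepsilon$ when $c$ is small enough. Hence $|P\cap C|>1/2$, and $P$ is the largest component. The impurity bound gives $\min(|P\cap B|,|P\cap C|)\le\varepsilon<1/2$, so $|P\cap B|\le\varepsilon$. □

***Proof of Theorem 6.1.*** Let $w$ be the number of distinct examples in $W$, and let $a_i$ count those on the same side as $i$. Set $\ell_i(W)=0$ if
$$a_i\ge m/20\qquad\text{and}\qquad\big(a_i=w\ \text{ or }\ w\ge m/2\big),$$
and set $\ell_i(W)=1$ otherwise. Deleting the examples opposite to $i$ preserves a zero loss, which proves item 1. Item 2 is immediate.

For item 3, compare with a reference learner whose losses are all 0 if $w\ge m/2$ and all 1 otherwise. Fix $W$.

- If $w<m/20$, the two learners agree.
- If $m/20\le w<m/2$, they differ only when $W$ is one-sided. This has probability at most $2(3/4)^{m/20}$.
- If $w\ge m/2$, they differ only when some side contributes fewer than $m/20$ examples. Each count has mean at least $m/8$, so by the Chernoff bound this has probability at most $2e^{-9m/400}$.

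Both bounds are at most $2e^{-m/70}$.

Run the defender against the reference learner. Its queries and output are then independent of $B$. By a union bound, the real execution with the same coins is identical except with probability $2Je^{-m/70}$. A fixed output misclassifies each example independently with probability at least $1/4$. By Hoeffding's inequality, its error has mass at most $1/5$ with probability at most $e^{-n/200}$. □
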